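# How Many Reconfigurations Does a Multi-Modal Broadcast Channel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a movable antenna can choose its channel statistics, and ACK/NACK feedback lets it gain by coding across its choices. We ask how many reconfigurations are needed to collect this gain in the broadcast erasure channel. Codes may be non-linear, and the choice of mode may depend on the feedback but not on the messages. For two users, three reconfigurations always achieve the capacity region. For three users, no finite number need suffice. We give a six-mode channel with independent erasures whose sum-capacity with $M$ reconfigurations is $\frac29-\frac1{3240M}+O(M^{-2})$. If each reconfiguration silences this channel for $\tau$ of the $n$ slots, with $\log n\ll\tau\ll n$, the best code with error probability at most $1/n$ loses $(1+o(1))\sqrt{n\tau}/(27\sqrt5)$ bits. Finally, for $K$ exchangeable users, with $K$ a power of two, the worst-case loss from a fixed budget $M$ is a factor of order $(\log K/\log\log K)^{1/(M+1)}$. Two modes with correlated erasures attain this order.

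**Index Terms.** Multi-modal channels, controllable statistics, transient modes, feedback, network coding.

## I. Introduction

Movable antennas and reconfigurable surfaces turn the statistics of a wireless channel into a design variable. Each change takes time, so the channel passes through long stable periods separated by short transient ones. Vahid and Lin [1] model this by the multi-modal broadcast packet erasure channel (BPEC), with two users and one switch between two stable modes. They show that coding across the switch beats coding within each mode, and they find the capacity region for a range of parameters. They also show that transient modes of total length $o(n)$ do not affect their bounds.

We study how far this gain extends when the transmitter may switch again. If modes were merely time-shared, one visit to each would be enough. With feedback, however, a transmission can use side-information created in one mode and create side-information that is best used in another. It may therefore pay to return to a mode.

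Our main result is that, with three users, the benefit of returning need never end. We construct a channel in which side-information must circulate among three modes, and we find its loss from $M$ reconfigurations, including the leading constant. No schedule with finitely many stable periods achieves the capacity of this channel. Consequently, transient modes of length $\tau$ cost order $\sqrt{n\tau}$ bits when $\log n\ll\tau\ll n$, whereas a fixed number of switches would occupy only $O(\tau)$ slots.

Two further results place this example. First, it cannot occur with two users, for whom three reconfigurations always suffice. Second, the loss can be large when there are many users. For exchangeable users, whose erasures may be correlated, we find the order of the worst-case loss for each fixed $M$. In particular, the $(M+1)$-st reconfiguration can multiply the sum-capacity by an arbitrarily large factor, even with only two modes.

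**Related work:** The two-user BPEC with feedback was solved in [2]. The permutation outer-bound for more users is due to [3], [4]. We also take from these papers the idea of letting an overheard XOR stand in for one of its packets. Two-user channels with varying statistics were treated in [5]–[7], and [6] lets the transmitter choose the statistics through rate adaptation. These works place no budget on the number of changes. Our two-user proof uses their premixing operation and the region of [7, Theorem 1]; there, only the count of reconfigurations is new. Our many-user scheme is a doubling variant of the higher-order symbols of [8]. The principle that a code cannot consume more dependence than it produces goes back to [9], and we apply a constraint of this kind at every time instant. Reconfiguration delays have been studied for scheduling [10] and for antenna motion [11]. We know of no earlier lower bound on the number of reconfigurations needed by feedback codes for the BPEC.

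**Organization:** Section II gives the model and Section III the results. Section IV contains the converses, Section V the coding schemes, and Section VI the conclusion.

## II. Problem Formulation

**Modes:** There are $K$ users, indexed by $[K]$, and a finite set of modes. A mode $\mu$ is a distribution for the set $S\subseteq[K]$ of users who hear a transmission. We write
$$p_\mu(U)=\Pr\nolimits_\mu(S\cap U\neq\emptyset),$$
and assume $p_\mu([K])>0$.

**Control:** The mode $\mu_t$ of slot $t$ is a function of the past reception sets $S^{t-1}$. Given the past and the messages, $S[t]$ has distribution $\mu_t$. Thus the schedule may adapt to the feedback but, as in [1], it carries no message information. A *reconfiguration* is a change of mode, and a *segment* is a maximal run of slots in one mode. The channel of [1] has one reconfiguration.

**Transient modes:** Each reconfiguration occupies $\tau$ of the $n$ slots of the block. Nobody hears anything in these slots, and we set $p_{\mu_t}\equiv0$ there. We take $\tau=0$ except in Corollary 1 and its proof. For a bounded number of reconfigurations, any $\tau=o(n)$ gives the same capacity.

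**Encoding and decoding:** The messages $W_i$ are independent and uniform, and $W_i$ has $m_i$ bits. The input $X[t]\in\mathbb F_2$ is an arbitrary function of the messages and $S^{t-1}$. User $i$ observes $Y_i[t]=X[t]$ if $i\in S[t]$, and an erasure otherwise. It decodes $W_i$ from $(Y_i^n,S^n)$. An error occurs if any user decodes incorrectly.

**Capacity:** Let $\mathcal C_M$ be the closure of the set of rate tuples achievable with vanishing error probability and at most $M$ reconfigurations. Let $\mathcal C_\infty$ be the region with no limit on reconfigurations. The corresponding sum-capacities are $C_M$ and $C_\infty$.

## III. Main Results & Insights

### A. Parameters & Definitions

The *cyclic channel* has three users, indexed modulo 3, and six modes $\mathrm A_i,\mathrm B_i$, $i=1,2,3$. In each mode, the users hear independently with the following probabilities.

| Mode | User $i$ | User $i+1$ | User $i-1$ |
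|---|---|---|---|
| $\mathrm A_i$ | $7/32$ | $1/25$ | $0$ |
| $\mathrm B_i$ | $1/5$ | $1/20$ | $1/16$ |

A mode is *exchangeable* if it is invariant under permutations of the users. Let $\Gamma_M(K)$ be the supremum of $C_\infty/C_M$ over all $K$-user channels whose modes are exchangeable.

### B. Statement of the Main Results

**Theorem 1.** *The cyclic channel has $C_\infty=2/9$, and $C_M<C_\infty$ for every finite $M$. More precisely,*
$$\frac1{3240(M+19)}\;\le\;\frac29-C_M\;\le\;\frac1{3240(M-5)},$$
*where the left inequality holds for $M\ge0$ and the right one for $M\ge7$.*

**Corollary 1.** *Suppose $\tau/\log n\to\infty$ and $\tau/n\to0$. The largest total message size that the cyclic channel supports in $n$ slots, with error probability at most $1/n$, is*
$$\frac{2n}9-(1+o(1))\frac{\sqrt{n\tau}}{27\sqrt5}\quad\text{bits}.$$

The next result shows that three is the smallest number of users for which this can happen.

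**Theorem 2.** *For two users and any finite set of modes, $\mathcal C_3=\mathcal C_\infty$.*

**Theorem 3.** *Let $K\to\infty$ through powers of two.*

1. *For each fixed $M\ge0$,*
$$\Gamma_M(K)=\Theta\!\left(\Big(\frac{\log K}{\log\log K}\Big)^{1/(M+1)}\right),$$
*with constants depending on $M$. There are channels with two exchangeable modes for which $C_{M+1}/C_M$ already has this order.*
2. *If $M\ge\log_2\log_2K$, then $\Gamma_M(K)\le48$. If $M=o(\log\log K)$, then $\Gamma_M(K)\to\infty$.*

**Remark 1 (Scope).** The probabilities in the cyclic channel are tuned, and its loss is numerically small: one mode already achieves $7/32$. Theorem 1 concerns the law of convergence. Large losses appear in Theorem 3, whose extremal examples have erasures correlated across users.

### C. Illustration of the Results

In the cyclic channel, the A modes are best for fresh bits and the B modes are best for XORs. The efficient XOR in mode $\mathrm B_i$ uses up bits that user $i+1$ wants and user $i$ knows. At exactly the same rate, it creates bits that user $i$ wants and user $i-1$ knows. Efficient operations therefore move a stock of side-information around a cycle without changing its size.

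The stock must be created and finally cleared by inefficient operations, at a cost proportional to its size. A segment can move the stock only one step, and a good code needs total movement of order $n$. With $M$ reconfigurations, the stock and hence the loss have order $n/M$. The converse makes this argument valid for all codes by measuring the stock as a difference of mutual informations.

## IV. Converse Proofs

### A. A Bound Along One Channel Realization

The following lemma reduces an adaptive schedule to a fixed one. We write $U+i$ for $U\cup\{i\}$.

**Lemma 1.** *Consider a code of length $n$ with error probability at most $\epsilon\le1/2$, and let $\xi=2^{K+1}\sqrt n$. There are a realization $\mu_1,\dots,\mu_n$ of its schedule and numbers $z_{i,U}[t]\ge0$, for $i\notin U\subseteq[K]$, with the following properties. For every permutation $\pi$ and every $t$,*
$$\sum_{k=1}^K z_{\pi(k),\{\pi(1),\dots,\pi(k-1)\}}[t]\le1. \tag{1}$$
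*The sums $G_{i,U}[t]=\sum_{r\le t}p_{\mu_r}(U+i)\,z_{i,U}[r]$ satisfy*
$$G_{i,U}[t]\le G_{i,V}[t]+\xi\qquad\text{for all }t\text{ and all }U\subseteq V\subseteq[K]\setminus\{i\}, \tag{2}$$
$$G_{i,U}[n]\ge(1-2\epsilon)m_i-\xi. \tag{3}$$

*Proof.* The sequence $S^n$ is independent of the messages. For each of its values, define the following quantities, in which only the messages are random:
$$I_{i,U}[t]=I(W_i;Y_{U+i}^t\mid W_U),\qquad z_{i,U}[t]=I(W_i;X[t]\mid W_U,Y_{U+i}^{t-1}).$$
Let $f(U)=H(X[t]\mid W_U,Y_U^{t-1})$. Conditioning reduces entropy, so $z_{i,U}[t]\le f(U)-f(U+i)$. Summing along $\pi$ gives (1), since $f(\emptyset)\le1$.

By independence of the messages, $I_{i,U}[t]=I(W_i;Y_{U+i}^t,W_U)$. This is non-decreasing in $U$.

Now let $S^n$ be random. By the chain rule,
$$I_{i,U}[t]-I_{i,U}[t-1]=\mathbf 1\{S[t]\cap(U+i)\ne\emptyset\}\,z_{i,U}[t].$$
Both $z_{i,U}[t]\in[0,1]$ and $\mu_t$ are functions of $S^{t-1}$. Hence $I_{i,U}-G_{i,U}$ is a martingale whose increments have variance at most $1/4$. By Kolmogorov's inequality, its absolute value ever exceeds $\xi/2$ with probability at most $4^{-K-1}$. There are $K2^{K-1}$ pairs $(i,U)$, so with probability greater than $3/4$ none of these martingales does so.

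By Markov's inequality, the error probability given $S^n$ is at most $2\epsilon$ with probability at least $1/2$. Fix a realization for which both events hold. Monotonicity in $U$ gives (2). Fano's inequality gives $I_{i,U}[n]\ge I_{i,\emptyset}[n]\ge(1-2\epsilon)m_i-1$, which implies (3). ∎

### B. Converse for Theorem 1 and Corollary 1

Apply Lemma 1 to the cyclic channel, so that $\xi=16\sqrt n$. Suppose the resulting schedule has $N$ reconfigurations. It has $n'=n-N\tau$ non-transient slots, of which $n_{\mathrm B}$ are in B modes. We prove
$$(1-2\epsilon)\sum_i m_i\le n'\Big(\frac29-\frac1{3240(N+19)}\Big)+4\xi. \tag{4}$$

Define
$$G_1=\sum_iG_{i,\emptyset},\qquad G_2=\sum_iG_{i,\{i-1\}},\qquad G_3=\sum_iG_{i,\{i-1,i+1\}},$$
and let $g_k[t]=G_k[t]-G_k[t-1]$. Put
$$m'=(1-2\epsilon)\sum_im_i-3\xi,\qquad \Delta=\frac{n'}4-\frac98m'.$$
By (3), $G_k[n]\ge m'$ for $k=1,2,3$.

Let $\alpha\in[23/32,25/32]$ and $\beta=1-\alpha$. The quantity $\alpha g_1+\beta g_2+g_3/8$ is a linear combination of nine $z$-variables. These are the variables that appear in (1) for the three cyclic orderings of the users. Their coefficients are listed below. The $k$-th entry of a row is the $k$-th of the weights $\alpha,\beta,1/8$, multiplied by the probability that one of the first $k$ users hears.

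| Mode | Ordering | First | Second | Third |
|---|---|---|---|---|
| $\mathrm A_i$ | $i,\ i+1,\ i-1$ | $\boxed{7\alpha/32}$ | $\beta/4$ | $1/32$ |
| $\mathrm A_i$ | $i+1,\ i-1,\ i$ | $\alpha/25$ | $\beta/25$ | $\boxed{1/32}$ |
| $\mathrm A_i$ | $i-1,\ i,\ i+1$ | $0$ | $\boxed{7\beta/32}$ | $1/32$ |
| $\mathrm B_i$ | $i,\ i+1,\ i-1$ | $\boxed{\alpha/5}$ | $6\beta/25$ | $23/640$ |
| $\mathrm B_i$ | $i+1,\ i-1,\ i$ | $\boxed{\alpha/20}$ | $7\beta/64$ | $23/640$ |
| $\mathrm B_i$ | $i-1,\ i,\ i+1$ | $\alpha/16$ | $\boxed{\beta/4}$ | $23/640$ |

The boxed entry is a maximum of its row at both endpoints of the interval for $\alpha$, and hence throughout it. In each mode, the boxed entries sum to $1/4$. By (1), every non-transient slot therefore satisfies
$$\alpha g_1[t]+\beta g_2[t]+\tfrac18g_3[t]\le\tfrac14. \tag{5}$$

**Step 1: The stock is always small.** Define $F_i=G_{i,\{i-1\}}-G_{i,\emptyset}$, and fix a time $t$. Sum (5) over the block, using $\alpha=23/32$ up to time $t$ and $\alpha=25/32$ afterwards. This gives
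$$\frac{n'}4\ge\frac{25}{32}G_1[n]+\frac7{32}G_2[n]+\frac18G_3[n]+\frac{G_2[t]-G_1[t]}{16}.$$
Thus $\sum_iF_i[t]\le16\Delta$. Together with (2), this yields
$$-\xi\le F_i[t]\le16\Delta+2\xi\qquad\text{for all }i,t. \tag{6}$$

**Step 2: The boxed variables are usually close to one.** For a non-transient slot, let $e[t]$ be the sum of $1-z$ over its three boxed variables, and let $E=\sum_te[t]$. At $\alpha=3/4$, each boxed entry exceeds the other entries of its row by at least $1/800$. The right side of (5) can then be replaced by $1/4-e[t]/800$. Summing over the block gives
$$0\le E\le800\Delta. \tag{7}$$

**Step 3: The B modes must be used.** By (1), an unboxed variable is at most one minus the boxed variable of its row. Hence $g_1[t]\le7/32+e[t]/25$ in an A mode, and $g_1[t]\le1/4+e[t]/16$ in a B mode. Summing,
$$\frac29n'-\frac89\Delta=m'\le G_1[n]\le\frac{7n'+n_{\mathrm B}}{32}+\frac E{16}.$$
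Therefore
$$n_{\mathrm B}\ge\frac{n'}9-\frac{256}9\Delta-2E. \tag{8}$$

**Step 4: Each B segment is short.** In mode $\mathrm B_i$,
$$F_{i+1}[t]-F_{i+1}[t-1]=\frac6{25}z_{i+1,\{i\}}[t]-\frac1{20}z_{i+1,\emptyset}[t]\le-\frac1{20}+\frac{e[t]}4.$$
By (6), $F_{i+1}$ decreases by at most $16\Delta+3\xi$ over a segment. There are at most $N+1$ segments, so
$$\frac{n_{\mathrm B}}{20}\le(N+1)(16\Delta+3\xi)+\frac E4. \tag{9}$$

Combining (7)–(9),
$$\frac{n'}{180}\le(N+1)(16\Delta+3\xi)+282\Delta\le(N+19)(16\Delta+3\xi).$$
Substituting this lower bound on $\Delta$ into $m'=\frac29n'-\frac89\Delta$ proves (4).

With $\tau=0$ and $\epsilon\to0$, (4) gives $C_\infty\le2/9$ and the left inequality of Theorem 1. With $\epsilon=1/n$ and $n'=n-N\tau$, it gives, uniformly in $N$,
$$\sum_im_i\le\frac{2n}9-\frac29(N+19)\tau-\frac n{3240(N+19)}+O(\tau+\sqrt n).$$
By the arithmetic–geometric mean inequality, the two subtracted terms sum to at least $\sqrt{n\tau}/(27\sqrt5)$. Since $\tau+\sqrt n=o(\sqrt{n\tau})$, this proves the converse of Corollary 1.

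### C. Converse for Theorem 2

For two users, let $\mathcal P\subset\mathbb R^4$ be the convex hull of the points
$$v(\mu,x)=\big(p_\mu(\{1\})(1-x_2),\ p_\mu(\{1,2\})x_1,\ p_\mu(\{2\})(1-x_1),\ p_\mu(\{1,2\})x_2\big),$$
where $\mu$ is a mode and $x\in\{0,1\}^2$. Since $v$ is affine in $x$, the set $\mathcal P$ also contains $v(\mu,x)$ for $x\in[0,1]^2$.

In slot $t$, take $x=(z_{1,\{2\}}[t],z_{2,\{1\}}[t])$. By (1), the increment of $(G_{1,\emptyset},G_{1,\{2\}},G_{2,\emptyset},G_{2,\{1\}})$ is coordinatewise at most $v(\mu_t,x)$. By (3) and compactness, every $(R_1,R_2)\in\mathcal C_\infty$ satisfies $(R_1,R_1,R_2,R_2)\le v$ for some $v\in\mathcal P$.

Move $v$ in the direction $(1,1,1,1)$ as far as $\mathcal P$ allows. It then lies in a supporting hyperplane, which has dimension three. By Carathéodory's theorem, there are four pairs $(\nu_j,x^j)$ and a probability vector $\eta$ with
$$(R_1,R_1,R_2,R_2)\le\sum_{j=1}^4\eta_j\,v(\nu_j,x^j). \tag{10}$$
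Section V-B achieves these rates with four segments.

### D. A Bound for Exchangeable Users

Let $K=2^L$ with $L\ge2$, and let all modes be exchangeable. Write $p_\mu(k)$ for $p_\mu(U)$ with $|U|=k$, and define
$$\theta_\mu(u)=\frac{2^{-u}}{p_\mu(K2^{-u})},\qquad T_M=\min\sum_{u=0}^L\theta_{\nu_u}(u).$$
The minimum is over mode sequences $\nu_0,\dots,\nu_L$ with at most $M$ changes. Since $p_\mu(k/2)\le p_\mu(k)\le2p_\mu(k/2)$, we have
$$\tfrac12\theta_\mu(u)\le\theta_\mu(u+1)\le\theta_\mu(u). \tag{11}$$

**Lemma 2.** *For $0\le M\le\infty$, we have $1/(4T_M)\le C_M\le2/T_M$.*

We prove the upper bound here and the lower bound in Section V-C.

*Proof of the upper bound.* Apply Lemma 1. Let $\bar G_k$ and $\bar z_k$ be the averages of $G_{i,U}$ and $z_{i,U}$ over the pairs with $|U|=k-1$. The increments of $\bar G_k$ are $p_{\mu_t}(k)\bar z_k[t]$. Averaging (1)–(3) gives
$$\sum_k\bar z_k[t]\le1,\qquad\bar G_k[t]\le\bar G_{k+1}[t]+\xi,\qquad\bar G_k[n]\ge\bar m:=\frac{1-2\epsilon}K\sum_im_i-\xi.$$

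For $y\in(K\xi,\bar m]$, let $t_k(y)$ be the first time at which $\bar G_k\ge y-k\xi$. Then $t_{k+1}(y)\le t_k(y)$. Hence the modes $\lambda_k(y)=\mu_{t_k(y)}$, $k=1,\dots,K$, change at most $M$ times. The set of $y$ with $t_k(y)=t$ has length at most $p_{\mu_t}(k)\bar z_k[t]$, so
$$\int_{K\xi}^{\bar m}\sum_{k=1}^K\frac{dy}{p_{\lambda_k(y)}(k)}\le n.$$

Fix $y$. For $u=0,\dots,L$, the range $K2^{-u-1}<k\le K2^{-u}$ contains at least $K2^{-u-1}$ integers. Among the modes $\lambda_k(y)$ in this range, let $\nu_u$ minimize $\theta_{\nu_u}(u)$. The range then contributes at least $K\theta_{\nu_u}(u)/2$ to the integrand. The sequence $(\nu_u)$ also changes at most $M$ times, so the integrand is at least $KT_M/2$. Thus $(\bar m-K\xi)KT_M/2\le n$, and the bound follows as $n\to\infty$. ∎

## V. Achievability

The schemes use shared randomness, which can afterwards be fixed without increasing the error probability.

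In Sections V-A and V-B, each message is expanded into a *stream* of independent, uniformly random linear combinations of its bits. Suppose user $i$ learns $m_i+h$ stream bits, at positions determined by $S^n$ alone. It then decodes, except with probability at most $2^{-h}$.

A *token* for user $i$ is a bit known to the transmitter which, together with what user $i$ already has, reveals one further bit of its stream. Distinct tokens of a user correspond to distinct stream positions. A token is *delivered* when its user learns it.

### A. Achievability for Theorem 1 and Corollary 1

**Operations:** The transmitter keeps two queues of tokens for user $i$. Tokens in $P_i$ are known to user $i+1$, and tokens in $Q_i$ are known to user $i-1$.

- **Raw($i$).** Send a fresh stream bit of user $i$. If user $i$ hears it, it is delivered. Otherwise, it joins $Q_i$ if user $i-1$ hears it, and it joins $P_i$ if only user $i+1$ hears it.
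- **Xor($i$).** Send $a\oplus b$, where $a\in P_i$ and $b\in Q_{i+1}$. If user $i+1$ hears, $b$ is delivered. If user $i$ hears, $a$ is delivered. If user $i-1$ hears and user $i$ does not, remove $a$ from $P_i$ and put $a\oplus b$ in $Q_i$.

The last step is valid because user $i$ knows $b$, so $a\oplus b$ is as useful to it as $a$. Delivered tokens leave their queues. The expected changes per slot are as follows.

| Operation and mode | $P_i$ | $Q_i$ | $Q_{i+1}$ | Total deliveries |
|---|---|---|---|---|
| Raw($i$) in $\mathrm A_i$ | $+1/32$ | $0$ | $0$ | $7/32$ |
| Raw($i$) in $\mathrm B_i$ | $+3/80$ | $+1/20$ | $0$ | $1/5$ |
| Xor($i$) in $\mathrm B_i$ | $-1/4$ | $+1/20$ | $-1/20$ | $1/4$ |
| Xor($i$) in $\mathrm A_i$ | $-7/32$ | $0$ | $-1/25$ | $7/32+1/25$ |

**Schedule:** Fix integers $\ell,\sigma\ge1$. The queue sizes quoted here are the nominal ones computed from the table.

1. *Load.* For $i=1,2,3$, run Raw($i$) in $\mathrm A_i$ for $(160\ell-24)\sigma$, $160\ell\sigma$ and $(160\ell+175)\sigma$ slots, respectively.
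2. *Create the stock.* Run Raw(1) in $\mathrm B_1$ for $20\sigma$ slots. Now $|Q_1|=\sigma$, $|P_1|=|P_2|=5\ell\sigma$ and $|P_3|=(5\ell+175/32)\sigma$.
3. *Circulate.* Repeat the following round $\ell$ times: for $i=3,2,1$, run Xor($i$) in $\mathrm B_i$ for $20\sigma$ slots. Each round moves the stock along $Q_1\to Q_3\to Q_2\to Q_1$ and removes $5\sigma$ tokens from every $P_i$.
4. *Clear.* Run Xor(3) in $\mathrm A_3$ for $25\sigma$ slots. This empties $Q_1$ and $P_3$.

No nominal queue size is ever negative. The schedule has $3\ell+4$ reconfigurations and $n'=(540\ell+196)\sigma$ non-transient slots. Its nominal number of deliveries is
$$\Big(120\ell+\frac{87}2\Big)\sigma=\frac29n'-\frac\sigma{18}\ge n'\Big(\frac29-\frac1{3240\cdot3\ell}\Big). \tag{12}$$

**Fluctuations:** Let $h=\lceil3\sqrt{n\ln n}\rceil$, and start each queue with $h$ dummy tokens equal to zero. As long as no queue empties, the six queue sizes and the three delivery counts have independent increments in $[-1,1]$. By Hoeffding's inequality, all nine stay at distance less than $h$ from their means at all times, except with probability $O(n^{-3})$. In that event, no queue empties.

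Each user has at most $2h$ dummy tokens. We may therefore take $m_i$ to be its nominal number of deliveries minus $4h$, rounded down. The error probability is then below $1/n$ for large $n$.

**Choice of parameters:** Given $\ell$, take the largest $\sigma$ that fits in the block, and idle in the remaining $O(\ell)$ slots. For Theorem 1, let $\ell=\lfloor(M-4)/3\rfloor$. The exact rate in (12) is $\frac29-\frac1{3240(3\ell+49/45)}$, and $3\ell\ge M-6$. This gives the right inequality, and letting $M\to\infty$ gives $C_\infty\ge2/9$.

For Corollary 1, let $\ell=\lceil\frac13\sqrt{n/(720\tau)}\rceil$. By (12), the loss from $2n/9$ is at most
$$\frac29(3\ell+4)\tau+\frac n{3240\cdot3\ell}+O(\ell+h)=(1+o(1))\frac{\sqrt{n\tau}}{27\sqrt5}.$$
This completes both proofs. ∎

**Remark 2 (Prescribed durations).** In [1], the time spent in each mode is given. Suppose we prescribe a fraction $8/27$ of the block for each $\mathrm A_i$ and $1/27$ for each $\mathrm B_i$, leaving only the order free. The converse still applies. The scheme fits after shrinking $\sigma$ by a factor $1-O(1/M)$ and padding segments with idle slots. The gap to $2/9$ therefore remains $\Theta(1/M)$.

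### B. Proof of Theorem 2

Take rates satisfying (10). Use one interval of $\eta_jn$ slots in mode $\nu_j$ for each $j$, and place the intervals with $x^j=(0,0)$ last. The operations are those of [5]–[7].

- If $x^j=(1,0)$ or $(0,1)$, send fresh stream bits of user 1 or user 2, respectively. Bits heard only by the other user are queued as overheard tokens.
- If $x^j=(1,1)$, send $a\oplus b$, where $a$ and $b$ are fresh stream bits of users 1 and 2. If user 1 hears, store $b$. If only user 2 hears, store $a$. The stored bit is a token for both users.
- If $x^j=(0,0)$, first send each stored bit until someone hears it. If only one user does, it becomes an overheard token for the other. When no stored bits remain, send the XOR of the heads of the two overheard queues, with an empty queue contributing zero.

In the last type of interval, every reception by user $i$ delivers a token until that user has none left.

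Normalize all expected counts by $n$. Let $d_i$ count the direct deliveries to user $i$ in the earlier intervals, and let $w_i$ count the tokens created for it there. Let $r_i$ count its receptions in the intervals with $x^j=(0,0)$. By the law of large numbers, any rate below $d_i+\min\{r_i,w_i\}$ is achievable.

The right side of (10) is exactly $(d_1+r_1,\ d_1+w_1,\ d_2+r_2,\ d_2+w_2)$. Hence $\mathcal C_\infty\subseteq\mathcal C_3$. ∎

### C. Proof of Theorem 3

**Lower bound of Lemma 2:** Let $\nu_0,\dots,\nu_L$ attain $T_M$. A *symbol for $U$* is a bit that all users in $U$ must learn. Start with $m/K$ message bits per user, viewed as symbols for singletons.

Step $u=0,\dots,L-2$ uses mode $\nu_u$. It starts with at most $m/k$ symbols for sets of size $k=2^u$, spread evenly over these sets up to $o(m)$. Repeat each symbol for $U$ until at least $k$ users outside $U$ have heard it. Choose a uniformly random set $V$ of $k$ such users, and label the symbol $(U,V)$.

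Pair the symbols labeled $(U,V)$ with those labeled $(V,U)$, and replace each pair by its XOR, regarded as a symbol for $U\cup V$. Every user in $U\cup V$ has heard the summand it must cancel, so learning the XOR suffices. By exchangeability, $V$ is uniform among the $k$-subsets outside $U$. With probability tending to one, only $o(m)$ symbols are unpaired, and the new symbols are evenly spread up to $o(m)$. Set the unpaired symbols aside.

We now bound the time per symbol. Until repetition stops, more than $K-2k\ge K/2$ users outside $U$ have not heard it. Call this set $Z$. By exchangeability, each member of a uniformly random subset of $S$ of size $\min\{k,|S|\}$ lies in $Z$ with probability at least $1/2$. Therefore
$$\mathbb E\min\{k,|S\cap Z|\}\ge\tfrac12\mathbb E\min\{k,|S|\}\ge\tfrac k2\,p_{\nu_u}(K/k),$$
where the last inequality is the union bound conditioned on $|S|$. The values $\min\{k,|S\cap Z|\}$ sum to less than $2k$ over the repetitions. By optional stopping, the expected number of repetitions is at most $4/p_{\nu_u}(K/k)$. By the law of large numbers, $4m\theta_{\nu_u}(u)+o(m)$ slots suffice for step $u$.

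Finally, use an erasure code in mode $\nu_{L-1}$ to send all remaining and set-aside symbols to everyone. Since $p_\mu(1)\ge p_\mu(2)/2$, this takes at most $2m\theta_{\nu_{L-1}}(L-1)+o(m)$ slots. The users then undo the XORs in reverse order. The total time is at most $4mT_M+o(m)$, with at most $M$ reconfigurations. This proves Lemma 2. ∎

In the rest of this section, $s\ge1$ is an integer and $\rho=2^s$.

**A schedule for every exchangeable channel:** We claim that
$$s\rho^{M+1}>L\quad\Longrightarrow\quad C_\infty\le24\rho\,C_M. \tag{13}$$
We may assume $s\le L$, since otherwise we can replace $s$ by $L$. Let $\theta(u)=\min_\mu\theta_\mu(u)$. This function is non-increasing, and $T_\infty=\sum_u\theta(u)$.

Put $u_{-1}=0$ and $u_j=s\rho^j$ for $j\ge0$. For each $j\ge0$ with $u_j\le L$, use a mode attaining $\theta(u_j)$ throughout $[u_j,u_{j+1})\cap[0,L]$. Use the first of these modes on $[0,s)$ as well. There are at most $M$ changes.

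By (11), the range $[0,s)$ costs at most $2\rho\,\theta(s)\le2\rho T_\infty$. The $j$-th range costs at most
$$(u_{j+1}-u_j)\theta(u_j)\le\rho(u_j-u_{j-1})\theta(u_j)\le\rho\sum_{u_{j-1}<u\le u_j}\theta(u).$$
Thus $T_M\le3\rho T_\infty$, and Lemma 2 gives (13).

**A two-mode channel that needs every switch:** Let $J\ge M+2$ and $L>8s\rho^{J-1}$. We construct two exchangeable modes for which
$$\frac{C_{J-1}}{C_M}\ge\frac{J-1-M}{640J}\,\rho. \tag{14}$$
Define
$$\ell=\Big\lfloor\frac{L-1}{2\rho^{J-1}}\Big\rfloor\ge4s,\qquad v_1=0,\qquad v_{j+1}=v_j+\ell\rho^{j-1},\qquad\omega_j=\rho^{j-1}2^{-v_j-1}.$$
Then $v_{J+1}\le L-1\le4\ell\rho^{J-1}$. Also $\omega_1=1/2$ and $\omega_{j+1}\le\omega_j/2$, so $\sum_j\omega_j\le1$.

In *component $j$*, for $j=1,\dots,J$, the users hear independently with probability $2^{v_j}/K$. In each slot, mode A draws each odd component $j$ with probability $\omega_j$, and mode B does the same for the even components. With the remaining probability, nobody hears.

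We use $\frac12\min\{1,kp\}\le1-(1-p)^k\le\min\{1,kp\}$. It shows that component $j$ contributes between $1/4$ and $1/2$ of
$$\rho^{j-1}\min\{1,2^{u-v_j}\}$$
to $1/\theta_\mu(u)$, where $\mu$ is the mode containing it.

That mode therefore has $\theta_\mu(u)\le4\rho^{1-j}$ for $u\ge v_j$. Use it on $[v_j,v_{j+1})$ for $j<J$, and on $[v_J,L]$ for $j=J$. This gives
$$T_{J-1}\le4(J-1)\ell+16\ell\le10J\ell.$$

Next, let $\mathcal I_j$ be the set of integers in $[v_j,(v_j+v_{j+1})/2]$. It has at least $\ell\rho^{j-1}/2$ elements, each at most $v_{j+1}-2s$. For $u\in\mathcal I_j$, the mode $\mu'$ that does not contain component $j$ satisfies
$$\frac1{\theta_{\mu'}(u)}\le\frac12\sum_{i<j}\rho^{i-1}+2^u\sum_{i>j}\omega_i\le\rho^{j-2}+\rho^j2^{u-v_{j+1}}\le2\rho^{j-2}.$$
Given a mode sequence, call $j$ *bad* if the sequence uses $\mu'$ throughout $\mathcal I_j$. Each bad index costs at least $\ell\rho/4$.

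If there are $b$ bad indices, then at least $J-1-2b$ adjacent pairs $(j,j+1)$ contain no bad index. Choose one position with the correct mode in each non-bad $\mathcal I_j$. Each such pair then forces a separate change between its two positions. Hence a sequence with at most $M$ changes has $b\ge(J-1-M)/2$, and
$$T_M\ge(J-1-M)\,\ell\rho/8.$$
Lemma 2 now gives (14).

**Completing the proof:** Fix $M$. In (13), take the smallest admissible $s$. In (14), take $J=M+2$ and the largest admissible $s$. In both cases $\rho=\Theta\big((L/\log L)^{1/(M+1)}\big)$, which proves part 1.

For part 2, (13) with $s=1$ gives the bound 48. If $M=o(\log L)$, then (14) applies with $J=2M+2$ for every fixed $s$ and all large $L$. It gives $\Gamma_M(K)\ge2^s/1280$. Since $s$ is arbitrary, $\Gamma_M(K)\to\infty$. ∎

## VI. Conclusion

Finitely many stable periods capture the whole benefit of controllable statistics in the two-user BPEC with feedback. With three users they need not, and in our example transient modes impose a square-root penalty. With many exchangeable users, order $\log\log K$ reconfigurations are necessary and sufficient to guarantee a constant fraction of the sum-capacity. We do not know whether some fixed channel converges more slowly than $1/M$, or whether two modes can force infinitely many reconfigurations.
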